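\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
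\newcommand{\tr}{\mathrm{Tr}}

\title{Popularity Adjusted Block Models are Testable:\\ The Exact Detection Boundary among Generalized Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the Popularity Adjusted Block Model (PABM) with $K$ communities can be distinguished from the other Generalized Random Dot Product Graphs of dimension $K^2$. The misfit of an $n$-vertex edge probability matrix is its chi-square distance to the model. Suppose that the average degree diverges, however slowly. Under boundedness and nondegeneracy conditions, the best power that a level $\alpha$ test can guarantee against misfit $t\sqrt{2K(K-1)n}$ tends to $\Phi(t-\Phi^{-1}(1-\alpha))$, and a polynomial-time test attains it. The detection boundary remains of order $\sqrt n$ when the average degree is a large constant, although the communities cannot then be recovered consistently. The same theorems hold for every model whose latent vectors lie on an algebraic set that is nonsingular off the origin, with $K(K-1)$ replaced by the codimension. For the choice between the ordinary and degree-corrected block models, they reduce the signal required by existing embedding-based tests by a factor of $\sqrt n$.
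\end{abstract}

\section{Introduction}

A block model is an assumption about a matrix of edge probabilities that is never observed. The Stochastic Block Model (SBM) assumes that the matrix is constant on blocks. The Degree-Corrected Block Model (DCBM) of \citet{karrer} gives each vertex one free parameter. The Popularity Adjusted Block Model (PABM) of \citet{sengupta} gives each vertex a parameter for each of the $K$ communities.

These assumptions become geometric in the Generalized Random Dot Product Graph (GRDPG) of \citet{rubin}, where edge probabilities are indefinite inner products of latent vectors. The latent vectors of an SBM occupy $K$ points and those of a DCBM occupy $K$ lines. \citet{koo} proved that those of a PABM occupy $K$ subspaces of dimension $K$ in $\R^{K^2}$. They proposed that further models be defined by their latent geometry, and they asked what is at stake when a graph is assumed to be a PABM. Both matters depend on whether the assumed geometry can be checked. The present work determines how finely it can be checked from one graph.

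The difficulty is that an embedding of a graph with average degree $d$ misplaces a typical vertex by about $d^{-1/2}$. The embedded points therefore miss the subspaces even when the model is true, and existing guarantees for residual-based tests require a departure larger than this noise. We show that the true resolution is $n^{-1/4}d^{-1/2}$, and we find the constant.

Counting parameters suggests the answer. The PABM removes $c=K(K-1)$ degrees of freedom from each vertex. If Wilks' theorem applied, a likelihood ratio statistic would be chi-square with $cn$ degrees of freedom, and its power at chi-square distance $\Delta$ from the model would be about
\begin{equation}\label{eq:power}
\Phi\Big(\frac{\Delta}{\sqrt{2cn}}-q_\alpha\Big),\qquad q_\alpha=\Phi^{-1}(1-\alpha),
\end{equation}
where $\Phi$ is the standard normal distribution function. Classical theory does not justify this formula. A centering error of $1/d$ per vertex exceeds the standard deviation $\sqrt{2cn}$ whenever $d\ll\sqrt n$, and below logarithmic degree the communities cannot be recovered exactly. Our central result is that Eq.~\eqref{eq:power} is nevertheless the minimax power whenever $d\to\infty$.

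Section~\ref{sec:geometry} defines a class of algebraic models that includes the PABM and constructs the least favorable departures from them. Section~\ref{sec:algorithms} presents the test and its optimality. Section~\ref{sec:applications} applies the results to particular models, and Section~\ref{sec:discussion} discusses their limits. Theorem~\ref{thm:lower} is proved where it is stated. The other theorems are proved in the Appendix.

\section{Which GRDPGs are PABMs?}\label{sec:geometry}

\subsection{Notation and Scope}

We observe a symmetric adjacency matrix $A$ with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. We write $P=\rho W$, where $\rho=\rho_n\in(0,1]$ is the sparsity parameter, and put
\[
d=n\rho,\qquad \sigma_{ij}=W_{ij}(1-\rho W_{ij}),
\]
so that $A_{ij}$ has variance $\rho\sigma_{ij}$. The latent dimension $r$ and constants $\kappa\in(0,1/4)$ and $\tau>0$ are fixed. A test may use $r$, $\kappa$ and $\rho$. The scale of $W$ is unknown, so $\rho$ specifies only the order of magnitude of the degrees.

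The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\partial f$ is the Jacobian of $f$. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $r,\kappa,\tau$ and the model under test. Limits are taken as $n\to\infty$ along an arbitrary sequence of parameters, so they hold uniformly. ``With high probability'' means with probability tending to one.

\subsection{Algebraic Models for Graphs}

\begin{definition}[Regular GRDPG]
$\cG(\kappa)$ is the set of symmetric $n\times n$ matrices $W$ of rank $r$ with entries in $[\kappa,1-\kappa]$ whose nonzero eigenvalues have modulus at least $\kappa n$.
\end{definition}

For $W\in\cG(\kappa)$, write $W=V\Theta V^\top$ with $V^\top V=nI_r$ and $\Theta$ diagonal, and let $v_i^\top$ be the rows of $V$. The diagonal entries of $\Theta$ have modulus in $[\kappa,1]$, and $|\Theta v_i|^2=n^{-1}\sum_jW_{ij}^2$. Hence
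\[
\kappa\le|v_i|\le1/\kappa,\qquad \kappa^2\le\sigma_{ij}\le1,\qquad r\le\kappa^{-2}.
\]

\begin{definition}[Algebraic model]\label{def:model}
Let $f=(f_1,\dots,f_N)^\top$ be linearly independent polynomials on $\R^r$ with common zero set $\cV$. Assume that $\cV\setminus\{0\}$ is a nonempty smooth submanifold of codimension $c\ge1$ on which $\partial f$ has rank $c$. Let $\cJ$ be an affine space of symmetric $r\times r$ matrices, possibly a single matrix. The algebraic model $(f,\cJ)$ is
\[
\cM=\{XJX^\top:\ J\in\cJ,\ \text{all rows $x_i$ of $X\in\R^{n\times r}$ lie in $\cV$}\}.
\]
The null hypothesis $\cH(\kappa)$ consists of the $W\in\cG(\kappa)$ that have such a representation with $\max_i|x_i|\le\kappa^{-2}$ and $\|J\|\le\kappa^{-2}$.
\end{definition}

If $W\in\cH(\kappa)$, then $X$ and $V$ have the same column space. There is thus a matrix $G_0$ with
\begin{equation}\label{eq:G0}
x_i=G_0v_i,\qquad G_0^\top JG_0=\Theta,\qquad\|G_0\|\le\kappa^{-2},\qquad\|G_0^{-1}\|=\|\Theta^{-1}G_0^\top J\|\le\kappa^{-5}.
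\end{equation}

\begin{definition}[Misfit]
Let $\langle M,M'\rangle_W=\frac\rho2\sum_{i,j}M_{ij}M'_{ij}/\sigma_{ij}$, with norm $\|\cdot\|_W$. The misfit of $W$ is
\[
\Delta(W)=\inf_{W'\in\cM}\|W-W'\|_W^2=\inf_{W'\in\cM}\ \frac12\sum_{i,j}\frac{(P_{ij}-\rho W'_{ij})^2}{P_{ij}(1-P_{ij})}.
\]
\end{definition}

On $\cG(\kappa)$, the mean squared entrywise distance from $W$ to $\cM$ has order $\Delta(W)/(nd)$.

The exact constant in our results requires that the latent vectors determine the set on which they lie. Fix a finite-dimensional space $\cP$ of polynomials that contains $f_1,\dots,f_N$ and is closed under invertible linear substitutions. We give polynomials the $L^2$ norm of the standard Gaussian measure, which is invariant under orthogonal substitutions.

\begin{definition}[Rigidity]
$W\in\cG(\kappa)$ is $\tau$-rigid if the quadratic form $p\mapsto n^{-1}\sum_ip(v_i)^2$ on $\cP$ has at most $N$ eigenvalues smaller than $\tau$.
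\end{definition}

\begin{example}\label{ex:pabm}
A PABM with $K\ge2$ communities, labels $z_i$ and popularity vectors $\lambda_i\in[0,1]^K$ has $W_{ij}=\lambda_{iz_j}\lambda_{jz_i}$. Identify $\R^{K^2}$ with the $K\times K$ matrices. Theorem~1 of \citet{koo} can then be written as
\[
W_{ij}=\tr(x_ix_j),\qquad x_i=e_{z_i}\lambda_i^\top.
\]
Let $\cJ$ consist of the trace form alone, and let $f$ list the products $x_{ka}x_{\ell b}$ with $k<\ell$. Then $\cV$ is the set of matrices with at most one nonzero row. If row $k$ is nonzero, then the rows of $\partial f$ span the coordinates outside row $k$. Definition~\ref{def:model} therefore holds with $c=K(K-1)$.

The set $\cM$ allows negative popularities. This does not change $\Delta(W)$, because taking their absolute values moves $W'$ closer to $W$. For $W\in\cM\cap\cG(\kappa)$, we can also rescale the two factors of each rank-one block to have equal maxima, which puts all popularities in $[0,1]$. Thus $\cH(\kappa)$ is exactly the set of $K$-community PABMs in $\cG(\kappa)$.

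Take $\cP$ to be the quadratic forms. Modulo the $f_a$, a quadratic form is a sum of forms in the separate rows. A PABM in $\cG(\kappa)$ is therefore rigid, for some constant $\tau$, when $n^{-1}\sum_{i:z_i=k}q(\lambda_i)^2\ge C^{-1}\|q\|^2$ for every $k$ and every quadratic form $q$ on $\R^K$. For instance, suppose that the communities have sizes of order $n$ and that their popularity vectors are drawn independently from fixed densities with compact support in $(0,1)^K$. All of our conditions then hold with high probability for small $\kappa$ and $\tau$.
\end{example}

\subsection{The Geometry of Departures from a Model}

The hardest departure to detect moves every latent vector a short distance off $\cV$, in a random direction that is normal to $\cV$ in the Fisher metric of that vertex. Priors with random signs are classical \citep{ingster}. The additional work here is to show that no other member of $\cM$ can absorb the perturbation.

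\begin{theorem}\label{thm:lower}
Let $d\ge1$, fix $t>0$, and let $W\in\cH(2\kappa)$ be $2\tau$-rigid. For large $n$ there is a random $\tau$-rigid matrix $W_\omega\in\cG(\kappa)$ with the following properties.
\begin{enumerate}
\item[(a)] $\Delta(W_\omega)\ge(t-o_P(1))\sqrt{2cn}$.
\item[(b)] The likelihood ratio $\cL$ of the marginal law of $A$ under $W_\omega$ to its law under $W$ satisfies $\limsup\E_W\cL^2\le e^{t^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f^0(v)=f(G_0v)$, $F_i=\partial f^0(v_i)$ and $\cI_i^0=n^{-1}\sum_j\Theta v_jv_j^\top\Theta/\sigma_{ij}$. The eigenvalues of $\cI_i^0$ are bounded above and below. By compactness, so are the $c$ nonzero singular values of $F_i$. Choose $B_i\in\R^{r\times c}$ so that the columns of $(\cI_i^0)^{1/2}B_i$ are an orthonormal basis of the range of $(\cI^0_i)^{-1/2}F_i^\top$. Then
\[
B_i^\top\cI_i^0B_i=I_c,\qquad \cI_i^0B_i=F_i^\top E_i,
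\]
with $B_i$ and $E_i$ bounded. Let $\omega=(\omega_1,\dots,\omega_n)$ be uniform on $(\{\pm1\}^c)^n$, and set
\[
\beta=t\sqrt{2/(cn)},\qquad s=\sqrt{\beta/d},\qquad h_i=sB_i\omega_i,\qquad (W_\omega)_{ij}=(v_i+h_i)^\top\Theta(v_j+h_j).
\]
The entries of $W$ change by $O(s)=o(1)$. Up to a common orthogonal matrix, so do the rows of $V$. Hence $W_\omega$ lies in $\cG(\kappa)$ and is $\tau$-rigid.

Let $(D_\omega)_{ij}=h_i^\top\Theta v_j+v_i^\top\Theta h_j$ be the linear part of $W_\omega-W$. Direct expansion gives
\begin{equation}\label{eq:DD}
\langle D_\omega,D_{\omega'}\rangle_W=\beta\,\omega^\top\omega'+\omega^\top M\omega',
\end{equation}
where $M$ is a deterministic $cn\times cn$ matrix with entries $O(\beta/n)$. In particular $\|M\|_F=O(\beta)$ and $\|D_\omega\|_W^2=t\sqrt{2cn}+o_P(1)$.

\emph{Part (a).} The norms $\|\cdot\|_W$ and $\|\cdot\|_{W_\omega}$ agree up to a factor $1+O(s)$. It suffices to consider $W'\in\cM$ with $\|W_\omega-W'\|_W^2\le2t\sqrt{2cn}$, and all bounds below are uniform over such $W'$. They satisfy $\|W'-W\|_F=O(ns)$.

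Put $V'=W'V\Theta^{-1}/n$, with rows $v_i+k_i$. Then $\sum_i|k_i|^2=O(ns^2)$. The matrix $V^\top W'V/n^2=\Theta+O(s)$ is invertible and $W'$ has rank at most $r$, so
\[
W'=W'V(V^\top W'V)^{-1}V^\top W'=V'\Theta'V'^\top,\qquad\Theta'=\Theta+O(s).
\]
The latent vectors that represent $W'$ in $\cM$ are an invertible linear image of the $v_i+k_i$. Thus some $N$-dimensional subspace of $\cP$ vanishes at every $v_i+k_i$. A polynomial $p$ of norm one in this subspace has $|p(v_i)|\le C|k_i|$, and so $n^{-1}\sum_ip(v_i)^2=O(s^2)$. By rigidity, $p$ is within $O(s)$ of the span of the components of $f^0$.

The two subspaces have the same dimension. Hence there is a vector $q$ of polynomials of norm $O(s)$ such that $f^0+q$ vanishes at every $v_i+k_i$. It follows that
\begin{equation}\label{eq:normal}
|F_ik_i+q(v_i)|\le C(|k_i|^2+s|k_i|),
\end{equation}
by Taylor's theorem if $|k_i|\le1$ and trivially otherwise.

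A matrix of Frobenius norm $O(ns^2)$ has $\|\cdot\|_W=o(n^{1/4})$. Discarding such terms,
\[
\langle D_\omega,W'-W\rangle_W=ds\sum_i\omega_i^\top E_i^\top F_ik_i+\rho\sum_{i,j}\frac{(h_i^\top\Theta v_j)\,v_i^\top\{\Theta k_j+(\Theta'-\Theta)v_j\}}{\sigma_{ij}}+o(\sqrt n).
\]
By Eq.~\eqref{eq:normal}, replacing $F_ik_i$ with $-q(v_i)$ changes the first term by $O(dns^3)=o(\sqrt n)$. Expanding $q$ in a fixed basis shows that what remains is $ds^2O_P(\sqrt n)=O_P(1)$. For the second term, let $Y_j=n^{-1}\sum_ih_iv_i^\top/\sigma_{ij}$, so that $\E\sum_j\|Y_j\|^2=O(s^2)$. That term is at most $Cd\sum_j\|Y_j\|(|k_j|+s)=O_P(1)$ in modulus. Therefore
\[
\langle D_\omega,W_\omega-W'\rangle_W=\|D_\omega\|_W^2+o_P(\sqrt n),
\]
and (a) follows from the Cauchy--Schwarz inequality.

\emph{Part (b).} Let $\omega'$ be an independent copy of $\omega$. Independence of the edges, $1+x\le e^x$, and Eq.~\eqref{eq:DD} give
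\[
\E_W\cL^2=\E\prod_{i<j}\Big(1+\frac{\rho(W_\omega-W)_{ij}(W_{\omega'}-W)_{ij}}{\sigma_{ij}}\Big)\le\E\exp\{\beta\omega^\top\omega'+\omega^\top M\omega'+Y+O(\beta)\}.
\]
Here $O(\beta)$ accounts for the diagonal, and $Y$ collects the off-diagonal terms of degree three or four in $(h,h')$. The variable $Y$ has mean zero, and changing one pair $(\omega_i,\omega_i')$ changes it by $O(\beta s)$. The bounded differences inequality gives $\E e^{aY}\le e^{Ca^2n\beta^2s^2}\to1$ for fixed $a$. Using $\cosh x\le e^{x^2/2}$ to replace signs by Gaussians, we also have
\[
\E e^{a\omega^\top M\omega'}\le\det(I-a^2M^\top M)^{-1/2}\to1,\qquad\E e^{a\beta\omega^\top\omega'}\le e^{a^2\beta^2cn/2}=e^{a^2t^2}.
\]
H\"older's inequality now yields $\limsup\E_W\cL^2\le e^{at^2}$ for every $a>1$.
\end{proof}

\begin{remark}\label{rem:rank}
A boundary of order $\sqrt n$ is possible only because the alternatives have the same dimension as the model. Let $W\in\cH(2\kappa)$ and consider $W+s\omega\omega^\top$, with $\omega$ uniform on $\{\pm1\}^n$ and $ds^2\to0$. The projection of $\omega$ onto the columns of $V$ has norm $O_P(1)$. The $(r+1)$th singular value is therefore $(1+o_P(1))sn$, and the misfit is at least $(\frac12-o_P(1))nds^2$. The second moment of the likelihood ratio is at most $\E\exp(\rho s^2\sum_{i<j}\omega_i\omega_j/\sigma_{ij})$, which tends to one by the Hanson--Wright inequality. With one extra dimension, then, a misfit of size $o(n)$ can be undetectable.
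\end{remark}

\section{Algorithms}\label{sec:algorithms}

Our test has two stages. The first constructs an embedding whose conditional mean is, to high accuracy, a linear image of the true latent vectors. The second estimates the squared distance from these means to $\cV$, with the contribution of the noise removed. Neither stage assigns vertices to communities.

\subsection{Previous Work}

Work on the PABM has mostly taken the model as given and studied estimation and clustering \citep{noroozi,koo,yuan,dreveton}. The closest work to ours is that of \citet{bhadra}, who use the residuals of a spectral embedding from $K$ points or $K$ lines to test the SBM and the DCBM. Their theory assumes $d=\omega(\log n)$. Their Theorem~3.2 guarantees rejection of the SBM when the within-community variance of the degree parameters is $\omega(1/d)$, which improves on the corresponding guarantee of \citet{lei}. Their procedure selects the PABM when the other two models are rejected and does not test the PABM itself.

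Other tests for the smaller models use likelihood ratios \citep{yan}, distances between embedded vertices \citep{du}, chi-square statistics of compressed rows \citep{zhang}, or cycle counts \citep{jin}. \citet{yan} showed that the chi-square calibration of the likelihood ratio breaks down in sparse graphs. \citet{mukherjee} found detection thresholds for degree corrections on a subset of the vertices of an SBM. We know of no earlier detection boundary for the PABM, and of no exact minimax power for any of these models against GRDPG alternatives.

Several of our ingredients are borrowed. Estimating latent moments from weighted stars on held-out data goes back to \citet{anandkumar} and \citet{abbe}; the latter obtain consistent graphon estimates at bounded degree. Our inverse-variance weights are those of the one-step estimator of \citet{xie}. Removing the bias of a function of noisy measurements is a standard device in errors-in-variables models \citep{stefanski}.

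\subsection{Algorithm for Embedding}

Algorithm~\ref{alg:embed} uses two small sets of reference vertices to measure every other vertex twice. It then regresses each row of $A$ on the second measurement, with the first as an instrument.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Calibrated Spectral Embedding.}\label{alg:embed}
\KwData{Adjacency matrix $A$; parameters $r,\kappa,\rho$}
\KwResult{Vertex set $I$, form $\hat J$, weights $b_{ij}$, pilot estimates $\tilde W_{ij},o_i,\hat\Sigma_i$}
Set $\eta=d^{-1/16}$ and $m=\lfloor\eta n\rfloor$. Draw disjoint vertex sets $R_0,R_1$ of size $m$ uniformly at random, and let $I$ be the set of remaining vertices.\;
In the subgraph on $R_0$, delete all edges at vertices of degree above $2m\rho$. Let $\rho\hat V\hat\Theta\hat V^\top$ be the best rank $r$ approximation of the resulting adjacency matrix, with $\hat V^\top\hat V=mI_r$ and rows $\hat v_l$.\;
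For $j\notin R_0$, let $u_j$ be the projection of $(m\rho)^{-1}\hat\Theta^{-1}\sum_{l\in R_0}A_{jl}\hat v_l$ onto the ball of radius $2/\kappa$. Let $\tilde W_{ij}$ be the point of $[\kappa,1-\kappa]$ nearest to $u_i^\top\hat\Theta u_j$, and let $\tilde\sigma_{ij}=\tilde W_{ij}(1-\rho\tilde W_{ij})$.\;
Set $\hat J=\{(m^2\rho)^{-1}\sum_{k,l\in R_1}A_{kl}u_ku_l^\top\}^{-1}$, and $\hat y_j=(m\rho)^{-1}\sum_{l\in R_1}A_{jl}u_l$ for $j\in I$.\;
For $i\in I$, with $j$ ranging over $I\setminus\{i\}$, set
$\hat C_i=n^{-1}\sum_ju_j\hat y_j^\top\hat J/\tilde\sigma_{ij}$ and $b_{ij}=\hat C_i^{-1}u_j/(d\tilde\sigma_{ij})$.\;
Set $o_i=\sum_jb_{ij}\rho\tilde W_{ij}$ and $\hat\Sigma_i=(n^{-1}\sum_ju_ju_j^\top/\tilde\sigma_{ij})^{-1}$.\;
\end{algorithm}

The embedding of vertex $i\in I$ is $\hat x_i=\sum_jb_{ij}A_{ij}$. Here and below, sums and products involving $b_{ij}$ run over $j\in I\setminus\{i\}$. Let $\cF$ be the $\sigma$-field generated by the partition and by all edge variables except those inside $I$. The outputs of Algorithm~\ref{alg:embed} are $\cF$-measurable. Given $\cF$, the vector $\hat x_i$ has mean $\mu_i$ and covariance $\Sigma_i/d$, where
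\[
\mu_i=\sum_jb_{ij}P_{ij},\qquad\Sigma_i=d\sum_j\rho\sigma_{ij}b_{ij}b_{ij}^\top.
\]

\begin{theorem}\label{thm:embed}
There is a constant $d_0$ for which the following holds when $d\ge d_0$ and $W\in\cG(\kappa)$. On an event $\cE\in\cF$ of high probability, there is an $\cF$-measurable matrix $H$ with singular values in $[\kappa/2,2]$ such that
\[
y_i=Hv_i,\qquad J_*=H^{-\top}\Theta H^{-1},\qquad u_i^*=J_*y_i,\qquad\cI_i=\frac1n\sum_{j=1}^n\frac{u_j^*u_j^{*\top}}{\sigma_{ij}}
\]
satisfy $W_{ij}=y_i^\top J_*y_j$ and have these properties.
\begin{enumerate}
\item[(a)] $\|\hat J-J_*\|+\max_{i\in I}|\mu_i-y_i|\le Cn^{-2/5}d^{-1/2}$.
\item[(b)] $|b_{ij}|\le C/d$, and every $\cI_i^{-1}$ has its eigenvalues in $[\kappa^2/2,2]$.
\item[(c)] For $i\in I$,
\[
|o_i-y_i|+\|\hat\Sigma_i-\cI_i^{-1}\|+\|\Sigma_i-\cI_i^{-1}\|\le C\chi_i,
\]
where the $\chi_i\in[\eta,C]$ are $\cF$-measurable, $\chi_i=1$ for $i\notin I$, $n^{-1}\sum_{i=1}^n\chi_i\le C\eta$, and $\max_i\E[\chi_i1_\cE]\le C\eta$.
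\item[(d)] $n^{-2}\sum_{i,j\in I}(\tilde W_{ij}-W_{ij})^2=O_P(1/(\eta d))$.
\end{enumerate}
\end{theorem}

Part (a) says that the bias of the embedding is polynomially smaller than its noise, even at bounded degree. The error of the initial eigenvectors has been absorbed into $H$. This does no harm, because the test searches over linear changes of coordinates.

\subsection{Algorithm for Testing}

For a polynomial $g$ on $\R^r$ and $i\in I$, define
\begin{equation}\label{eq:U}
U_i[g]=\Big(\prod_j\big\{1+(A_{ij}-\rho\tilde W_{ij})\,b_{ij}^\top\nabla\big\}\,g\Big)(o_i).
\end{equation}
If each factor $1+x$ were replaced by $e^x$, this would be the plug-in value $g(\hat x_i)$. As written it is affine in each edge variable, so the variances of the edges do not enter its mean.

We apply $U_i$ to polynomials that vanish to second order on all of $\cV$. They vanish at a vertex of a PABM whatever its community, so no labels are needed. Let
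\[
\GG=\{G\in\R^{r\times r}:\|G\|,\|G^{-1}\|\le3\kappa^{-5}\},\qquad f_G(y)=f(Gy).
\]
Consider the matrices $F=\partial f_G(y)$ with $G\in\GG$, $f_G(y)=0$ and $\kappa^2/4\le|y|\le4/\kappa$. By compactness there is $\gamma>0$ such that the nonzero eigenvalues of $FSF^\top$ are at least $\gamma$ for all such $F$ and all $S\succeq\kappa^2I_r/2$. Fix a smooth positive function $\varphi$ on $\R$ with $x\varphi(x)\le1$ everywhere and $\varphi(x)=1/x$ for $x\ge\gamma$. The matrix function $\Omega(F,S)=\varphi(FSF^\top)$ is smooth and positive definite. Define
\[
\Omega_i(G)=\Omega(\partial f_G(o_i),\hat\Sigma_i),\qquad g_{i,G}(y)=f_G(y)^\top\Omega_i(G)f_G(y)+\eta^{-1}|f_G(y)|^4.
\]
Near $o_i$, the first term approximates the squared Mahalanobis distance to $\{f_G=0\}$. The second term accounts for vertices that are far from this set.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Debiased Residual Test.}\label{alg:test}
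\KwData{Adjacency matrix $A$; model $(f,\cJ)$; parameters $r,\kappa,\rho$}
\KwResult{Test statistic $T$}
Run Algorithm~\ref{alg:embed} and set $\eps=n^{-1/3}d^{-1/2}$.\;
Divide $\R^r$ into cubes of side $1/\log n$. Partition $I$ into cells according to the cube that contains $o_i$.\;
Let $\cK$ be the set of $G\in\GG$ with entries in $n^{-2}\mathbb{Z}$ such that $\min_{J\in\cJ}\|G^\top JG-\hat J\|_F\le\eps$ and $|\sum_{i\in Q}U_i[f_G]|\le n\eps$ for every cell $Q$.\;
Set $\hat L(G)=d\sum_{i\in I}U_i[g_{i,G}]$ and $T=\min_{G\in\cK}\hat L(G)/\sqrt{2cn}$. Set $T=\infty$ if $\cK$ is empty or a required inverse does not exist.\;
\end{algorithm}

Each $U_i[g]$ is obtained by applying at most $n$ first-order differential operators to a polynomial of bounded degree. The grid has $n^{O(r^2)}$ points, so the running time is polynomial for fixed $r$. The constraint on cells detects departures in which nearby vertices move together. The misfit of such departures is not a sum over vertices, and $\hat L$ alone could understate it.

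\begin{theorem}\label{thm:rate}
Let $d\ge d_0$, with $d_0$ a sufficiently large constant.
\begin{enumerate}
\item[(a)] If $W\in\cH(\kappa)$, then $T\le O_P(1)$.
\item[(b)] If $W\in\cG(\kappa)$, then $T\ge C^{-1}\Delta(W)/\sqrt n-O_P(1)$.
\end{enumerate}
Consider testing $\cH(\kappa)$ against $\{W\in\cG(\kappa):\Delta(W)\ge t_n\sqrt n\}$. If $t_n\to\infty$, then both error probabilities of the test $T>\sqrt{t_n}$ tend to zero uniformly. If $t_n\to0$ and $\cH(2\kappa)$ contains a $2\tau$-rigid matrix for all large $n$, then the two worst-case error probabilities of any test sum to at least $1-o(1)$.
\end{theorem}

Parts (a) and (b) do not require rigidity. They hold at constant degree, where a positive fraction of the vertices is isolated. When the degree diverges, the same statistic attains the optimal constant.

\begin{theorem}\label{thm:sharp}
Let $d\to\infty$ at any rate, and fix $t\ge0$, $x\in\R$ and $\alpha\in(0,1)$. Let $\mathcal{A}_t$ be the set of $\tau$-rigid $W\in\cG(\kappa)$ with $\Delta(W)\ge t\sqrt{2cn}$.
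\begin{enumerate}
\item[(a)] $\sup_{W\in\cH(\kappa)}\Prob_W(T>x)\le1-\Phi(x)+o(1)$. If $W\in\cH(\kappa)$ is $\tau$-rigid, then $T$ converges in distribution to $N(0,1)$.
\item[(b)] $\inf_{W\in\mathcal{A}_t}\Prob_W(T>x)\ge\Phi(t-x)-o(1)$.
\item[(c)] Any test that has level $\alpha+o(1)$ along some sequence of $2\tau$-rigid matrices in $\cH(2\kappa)$ has minimum power at most $\Phi(t-q_\alpha)+o(1)$ over $\mathcal{A}_t$.
\end{enumerate}
\end{theorem}

Thus the test $T>q_\alpha$ is asymptotically minimax. Part (c) applies even to a test that is given the entire null matrix. Ignorance of the labels and of the $nK$ popularities therefore costs no minimax power.

\section{Applications}\label{sec:applications}

Example~\ref{ex:pabm} turns Theorems~\ref{thm:rate} and~\ref{thm:sharp} into the following statement.

\begin{corollary}
Fix $K\ge2$ and sufficiently small $\kappa$ and $\tau$. Consider testing whether a GRDPG in $\cG(\kappa)$ of dimension $K^2$ is a $K$-community PABM. For $d_0\le d\le n$, the smallest uniformly detectable root mean square distance from $W$ to the model has order $n^{-1/4}d^{-1/2}$. If $d\to\infty$, then the minimax power at level $\alpha$ against $\tau$-rigid alternatives with misfit at least $t\sqrt{2K(K-1)n}$ tends to $\Phi(t-q_\alpha)$.
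\end{corollary}

Table~\ref{tab:models} lists other models to which the theorems apply. The last is a mixed membership version of the PABM, $W_{ij}=(\lambda_i^\top\pi_j)(\lambda_j^\top\pi_i)$, whose latent vectors are the rank-one matrices $\pi_i\lambda_i^\top$. For that model, misfit is measured against arbitrary real $\pi_i$ and $\lambda_i$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l|l|c}
\hline
Model & $r$ & Equations $f$ & Forms $\cJ$ & $c$\\
\hline
SBM & $K$ & $x_kx_\ell$, \ $x_k^2-x_k$, \ $\sum_kx_k-1$ & all & $K$\\
DCBM & $K$ & $x_kx_\ell$ & all & $K-1$\\
PABM & $K^2$ & $x_{ka}x_{\ell b}$ & trace & $K(K-1)$\\
Mixed PABM & $K^2$ & $2\times2$ minors & trace & $(K-1)^2$\\
\hline
\end{tabular}
\caption{Algebraic models and their codimensions. Products range over $k<\ell$.}\label{tab:models}
\end{table}

Rigidity is automatic for the first two models. For the SBM, let $\cP$ be the polynomials of degree at most two. Then $\dim\cP-N=K$, and $n^{-1}\sum_ip(v_i)^2=\|p\|^2$ on the $K$-dimensional space of linear forms. Every $W\in\cG(\kappa)$ is thus $1$-rigid. For the DCBM, let $\cP$ be the quadratic forms, so that again $\dim\cP-N=K$. The vector $w=n^{-1}\Theta\sum_jv_j$ has $|w|\le1$ and $w^\top v_i\ge\kappa$. The forms $(w^\top v)(a^\top v)$ with $a\in\R^K$ then show that every $W\in\cG(\kappa)$ is $\kappa^2/3$-rigid.

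We can now compare directly with \citet{bhadra}.

\begin{corollary}\label{cor:dcbm}
Let $r=K$ and $d\ge d_0$. Let $W\in\cG(\kappa)$ be a $K$-community DCBM whose degree parameters $\vartheta_i$ have maximum one and mean $\bar\vartheta_k$ in community $k$. If
\[
\frac1n\sum_i(\vartheta_i-\bar\vartheta_{z_i})^2=\omega\Big(\frac1{d\sqrt n}\Big),
\]
then the statistic $T$ for the SBM tends to infinity in probability.
\end{corollary}

\begin{proof}
An SBM has at most $K$ distinct rows, so $\Delta(W)$ is at least $d\kappa^2/2$ times the optimal $K$-means cost of the $v_i$. Here $v_i=\vartheta_ia_{z_i}$ for orthogonal vectors $a_k$ with $|a_k|\ge\kappa$. Each community has at least $\kappa^2n$ members, and points in different communities are at least $\sqrt2\kappa$ apart.

Take any $K$ centers. If some community has no center within $\kappa/2$ of any of its points, then the cost is at least $n/C$. Otherwise each community has exactly one such center. Every point is then within $C$ of its own center and at least $\kappa/2$ from the others. In both cases the cost is at least $C^{-1}\sum_i(\vartheta_i-\bar\vartheta_{z_i})^2$, and Theorem~\ref{thm:rate}(b) applies.
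\end{proof}

\section{Discussion}\label{sec:discussion}

The geometry found by \citet{koo} can be checked at a resolution much finer than that of the embedding that reveals it. Moving every vertex off the model by the noise level $d^{-1/2}$ corresponds to a squared distance of order $n$, whereas a misfit of order $\sqrt n$ is already detectable. Among algebraic models, the minimax power depends on the geometry only through its codimension. A new model defined by polynomial equations on its latent vectors thus comes with an optimal test.

The results have limits. They assume a fixed dimension, edge probabilities of a common order, and nonzero eigenvalues of a common order. In particular, they do not cover PABMs of rank below $K^2$. Remark~\ref{rem:rank} shows that the restriction on the dimension of the alternatives cannot be dropped. At bounded degree we obtain the order of the boundary but not its constant, and we have not optimized $d_0$. Finally, the tuning parameters and the grid search were chosen for the proofs. We report no numerical experiments, and a practical implementation would need a faster minimization over $G$.

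\appendix
\section{Proofs of Theorem~\ref{thm:embed}, Theorem~\ref{thm:rate}, and Theorem~\ref{thm:sharp}}

We take $d_0$ large enough that $\eta$ is below any constant that the proofs require. We often use
\[
\eta^{-1}\le n^{1/16},\qquad nd\eps^2=n^{1/3},\qquad\eps\ge1/n.
\]
We also use the following consequence of \citet[Theorems 1.1 and 2.1]{le}. Let $A_0$ be the adjacency matrix of a graph on $m$ vertices with independent edges whose probabilities lie in $[\kappa\rho,\rho]$, where $\kappa m\rho\ge1$. Let $A_0'$ result from deleting all edges at vertices of degree above $2m\rho$. Then $\|A_0'-\E A_0\|\le C\sqrt{m\rho}$ with high probability.

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
The event $\cE$ is the intersection of the high probability events named below.

\emph{The first reference set.} Let $V_0$ and $V_1$ contain the rows of $V$ in $R_0$ and $R_1$. Random sampling gives $\|V_k^\top V_k/m-I_r\|=O_P(m^{-1/2})=o_P(\eta)$ for $k=0,1$. Put $\delta=(m\rho)^{-1/2}$ and $\delta_0=\delta+\|V_0^\top V_0/m-I_r\|$. Then $\delta_0=O_P(\delta)$, and $\delta_0\le\eta$ with high probability.

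Truncation to rank $r$ at most doubles a spectral error. The concentration bound therefore gives, with high probability,
\[
\|\hat V\hat\Theta\hat V^\top-V_0\Theta V_0^\top\|\le Cm\delta.
\]
By Weyl's inequality, $\hat\Theta$ and $\hat\Theta^{-1}$ are bounded. Let $M=\hat V^\top V_0/m$. Multiplying the difference above by $\hat V^\top$ or $V_0^\top$ on the left and by $V_0$ on the right gives
\[
\hat\Theta M=M\Theta+O(\delta_0),\qquad M^\top\hat\Theta M=\Theta+O(\delta_0).
\]
Hence $M^\top M=I_r+O(\delta_0)$, and $H_0=\hat\Theta^{-1}M\Theta=M+O(\delta_0)$ satisfies
\[
H_0^\top H_0=I_r+O(\delta_0),\qquad H_0^\top\hat\Theta H_0=\Theta+O(\delta_0).
\]

Given the partition and the edges inside $R_0$, the $u_j$ are independent. Before projection, $u_j$ has mean $H_0v_j$, which lies in the ball of radius $2/\kappa$, and variance $O(\delta^2)$. Thus $\chi_j^0=|u_j-H_0v_j|$ is bounded and has conditional second moment $O(\delta^2)$. By Chebyshev's inequality, its averages over $R_1$ and over $I$ are $O(\eta)$ with high probability. Setting $\chi_i=\eta+\chi_i^0$ for $i\in I$ gives the stated properties of the $\chi_i$, because $\Prob(i\notin I)\le2\eta$. Moreover,
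\begin{equation}\label{eq:pilot}
|\tilde\sigma_{ij}-\sigma_{ij}|\le|\tilde W_{ij}-W_{ij}|\le C(\delta_0+\chi_i^0+\chi_j^0),
\end{equation}
which proves (d).

\emph{The second reference set.} Define
\[
H=\frac1m\sum_{l\in R_1}u_lv_l^\top\Theta=H_0\Theta+O(\eta).
\]
Its singular values lie in $[\kappa/2,2]$, and $u_j^*=H^{-\top}\Theta v_j=H_0v_j+O(\eta)$. Consequently $|u_j-u_j^*|\le C\chi_j$ for $j\in I$, and $n^{-1}\sum_{j=1}^nu_j^*u_j^{*\top}=I_r+O(\eta)$. This gives the bounds on $\cI_i$ in (b).

The choice of $H$ yields two exact identities,
\[
y_j=\frac1m\sum_{l\in R_1}W_{jl}u_l,\qquad J_*^{-1}=H\Theta^{-1}H^\top=\frac1{m^2}\sum_{k,l\in R_1}W_{kl}u_ku_l^\top.
\]
Condition on the partition and on all edge variables that meet $R_0$, and let $\nu=(m^2\rho)^{-1/2}$. Then $\hat y_j$ has mean $y_j$. The matrix $\hat J^{-1}$ has mean $J_*^{-1}+O(1/m)$ and variance $O(\nu^2)$, so $\|\hat J-J_*\|=O_P(\nu)$.

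\emph{The weights.} Let $C_i=n^{-1}\sum_{j\in I\setminus\{i\}}u_ju_j^{*\top}/\tilde\sigma_{ij}$. For every $i\in I$,
\[
\hat\Sigma_i^{-1}\succeq(1-C\eta)I_r,\qquad C_i=\hat\Sigma_i^{-1}+O(\eta),
\]
so $C_i^{-1}$ is bounded. Each entry of $n^{-1}\sum_ju_j(\hat y_j-y_j)^\top/\tilde\sigma_{ij}$ is a sum of independent centered variables of size $O(\nu^2)$, with total variance $O(1/(nm\rho))=O(\nu^2)$. Bernstein's inequality and a union bound give, with high probability,
\[
\|\hat J-J_*\|+\max_i\|\hat C_i-C_i\|\le C\nu\log n\le Cn^{-2/5}d^{-1/2}.
\]
Thus $|b_{ij}|\le C/d$. Since $\mu_i=\hat C_i^{-1}C_iy_i$ exactly, (a) follows.

Finally, Eq.~\eqref{eq:pilot} shows that $o_i=\mu_i+O(\chi_i)$. It also shows that $\hat C_i$, $\hat\Sigma_i^{-1}$ and $\hat C_i\Sigma_i\hat C_i^\top=n^{-1}\sum_j\sigma_{ij}u_ju_j^\top/\tilde\sigma_{ij}^2$ all equal $\cI_i+O(\chi_i)$. This proves (c).
\end{proof}

From now on we work on $\cE$. Note that $\kappa^2/2\le|y_i|\le2/\kappa$. The first lemma is deterministic.

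\begin{lemma}\label{lem:geometry}
Let $G\in\GG$ and $\kappa^2/2\le|y|\le2/\kappa$, and let $S$ be symmetric with eigenvalues in $[\kappa^2/2,2]$. Write $F=\partial f_G(y)$ and $\Psi=SF^\top\Omega(F,S)$.
\begin{enumerate}
\item[(a)] There is a zero $\bar y$ of $f_G$ with $y-\bar y=\Psi f_G(y)+O(|f_G(y)|^2)$.
\item[(b)] If $|f_G(y)|$ is below a small constant, then $F$ is within $O(|f_G(y)|)$ of a matrix $F^\circ$ of rank $c$ whose nonzero singular values are bounded below. Moreover $S^{1/2}F^\top\Omega(F,S)FS^{1/2}$ is within $O(|f_G(y)|)$ of the orthogonal projection onto the row space of $F^\circ S^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cV\setminus\{0\}$, the kernel of $\partial f$ is the tangent space. On a compact set that avoids the origin, the distance to $\cV$ is therefore $O(|f|)$. So the nearest zero $y^\circ$ of $f_G$ satisfies $|y-y^\circ|=O(|f_G(y)|)$. If $|f_G(y)|$ is bounded below, then $\bar y=y^\circ$ satisfies (a).

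Otherwise $\kappa^2/4\le|y^\circ|\le4/\kappa$. Let $F^\circ$ and $\Psi^\circ$ be the matrices $F$ and $\Psi$ at $y^\circ$. By the choice of $\varphi$, the matrix $\Omega(F^\circ,S)$ inverts $F^\circ SF^{\circ\top}$ on its range. This gives (b) and the identity $F^\circ\Psi^\circ F^\circ=F^\circ$. Hence $w=(I_r-\Psi^\circ F^\circ)(y-y^\circ)$ is tangent to the zero set at $y^\circ$, and some zero $\bar y$ equals $y^\circ+w+O(|w|^2)$. Since $F^\circ(y-y^\circ)=f_G(y)+O(|f_G(y)|^2)$ and $\Psi^\circ=\Psi+O(|f_G(y)|)$, part (a) follows.
\end{proof}

Let $\xi_{ij}=A_{ij}-P_{ij}$ and $M_i(G)=\partial f_G(y_i)^\top\Omega_i(G)\,\partial f_G(y_i)$, and define
\begin{gather*}
L(G)=d\sum_{i=1}^n|f_G(y_i)|^2,\qquad\Lambda(G)=d\sum_{i\in I}g_{i,G}(y_i),\\
Z(G)=d\sum_{i\in I}\sum_{j\ne l}b_{ij}^\top M_i(G)b_{il}\,\xi_{ij}\xi_{il}.
\end{gather*}
Let $\cS\subset\R^n$ be the space of vectors $(p(v_i))_{i\le n}$ with $\deg p\le\max_a\deg f_a$. It is deterministic and has bounded dimension. For every $G$ and $a$, the vector $(f_a(Gy_i))_{i\le n}$ lies in $\cS$.

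\begin{lemma}\label{lem:expansion}
Uniformly over $G\in\GG$,
\begin{gather}
\hat L(G)=\Lambda(G)+Z(G)+O_P\big(\eta^{-1}\sqrt{n/d}\big)+o_P(1)\,(L(G)+\sqrt n),\label{eq:expansion}\\
\max_Q\Big|\sum_{i\in Q}\{U_i[f_G]-f_G(y_i)\}\Big|=o_P(n\eps).\label{eq:cells}
\end{gather}
The supremum of $|Z|$ and the Lipschitz constant of $Z$ on $\GG$ are $O_P(\sqrt n)$.
\end{lemma}

\begin{proof}
Variances in this proof are conditional on $\cF$. Let $a_{ij}=(P_{ij}-\rho\tilde W_{ij})b_{ij}$. Then $|a_{ij}|\le C/n$ and $o_i+\sum_ja_{ij}=\mu_i$, and Theorem~\ref{thm:embed}(d) gives $\sum_{i,j}|a_{ij}|^2=O_P(1/(\eta d))$. Expanding Eq.~\eqref{eq:U},
\[
U_i[g]=\sum_{S\subset I\setminus\{i\}}c_{i,S}\prod_{j\in S}\xi_{ij},\qquad c_{i,S}=\Big(\prod_{j\in S}b_{ij}^\top\nabla\prod_{j\notin S}(1+a_{ij}^\top\nabla)\,g\Big)(o_i).
\]
Only sets with $|S|\le\deg g$ contribute. On polynomials of bounded degree these operators commute, $1+a^\top\nabla=e^{a^\top\nabla}(1+O(|a|^2))$, and $e^{a^\top\nabla}$ is translation by $a$. Since $|\mu_i-y_i|=o(\eps)$, we obtain
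\begin{align}
c_{i,\emptyset}&=g(\mu_i)+O\Big(\|g\|\sum_j|a_{ij}|^2\Big),\label{eq:c0}\\
c_{i,S}&=\Big(\prod_{j\in S}b_{ij}^\top\nabla\,g\Big)(y_i)+O(\|g\|\,\eps\,d^{-|S|}),\qquad S\ne\emptyset.\label{eq:cS}
\end{align}

A star with at least two edges determines its center, and a single edge has two possible centers. Hence, for $k\ge1$ and any $\cF$-measurable coefficients with $|c'_{i,S}|\le w_id^{-k}$,
\begin{equation}\label{eq:var}
\mathrm{Var}\Big(\sum_i\sum_{|S|=k}c'_{i,S}\prod_{j\in S}\xi_{ij}\Big)\le2d^{-k}\sum_iw_i^2.
\end{equation}
Suppose that the coefficients depend smoothly on $G$, and that their derivatives up to order $r^2$ obey the same bounds, up to constants, on a fixed ball containing $\GG$. The Sobolev inequality then bounds the expected squared supremum over $G$ by a constant times the right side of Eq.~\eqref{eq:var}. This applies to each sum below, because the remainders in Eq.~\eqref{eq:cS} are linear in $g$, and $g_{i,G}$ and its derivatives in $G$ have norm $O(\eta^{-1})$. The derivatives of $M_i(G)$ are bounded, so the claims about $Z$ follow at once.

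We now take $g=g_{i,G}$ and split $\hat L(G)$ according to $|S|$.

\emph{Empty set.} We have $|\nabla g_{i,G}(y_i)|\le C\eta^{-1}|f_G(y_i)|$. By Eq.~\eqref{eq:c0}, Taylor's theorem and Cauchy--Schwarz, this part differs from $\Lambda(G)$ by at most
\[
C\eta^{-1}\big(n^{1/6}\sqrt{L(G)}+n^{1/3}\big)+O_P(\eta^{-2})=o_P(1)\,(L(G)+\sqrt n).
\]

\emph{Sets of size one or two.} By Eq.~\eqref{eq:var}, the remainders in Eq.~\eqref{eq:cS} contribute $O_P(\eta^{-1}\eps\sqrt{nd})=o_P(\sqrt n)$. The Hessian of $g_{i,G}$ at $y_i$ contains the term $2M_i(G)$, which contributes exactly $Z(G)$. The gradient, and the rest of the Hessian, have the form $\sum_af_a(Gy_i)K_{i,a}(G)$, where $K_{i,a}$ and its derivatives are $O(\eta^{-1})$.

Expand $(f_a(Gy_i))_i$ in an orthonormal basis of $\cS$. Its coordinates are at most $\sqrt{L(G)/d}$ in modulus. For each basis vector, Eq.~\eqref{eq:var} applies with $\sum_iw_i^2=O(\eta^{-2})$. These terms therefore contribute
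\[
d\sqrt{L(G)/d}\;O_P(\eta^{-1}d^{-1/2})=O_P(\eta^{-1})\sqrt{L(G)}=o_P(1)\,(L(G)+\sqrt n).
\]

\emph{Larger sets.} By Eq.~\eqref{eq:var}, these contribute $O_P(d\,\eta^{-1}\sqrt n\,d^{-3/2})$. This proves Eq.~\eqref{eq:expansion}.

For Eq.~\eqref{eq:cells}, it suffices by linearity to treat a fixed monomial in place of $f_G$. By Eq.~\eqref{eq:c0} and Theorem~\ref{thm:embed}(a), the total absolute bias is $o_P(n\eps)$. By Eq.~\eqref{eq:var}, the variances of the cell sums total $O(n/d)=o(n^2\eps^2)$.
\end{proof}

\begin{lemma}\label{lem:misfit}
With high probability, every $G\in\cK$ satisfies
\begin{equation}\label{eq:crude}
\Delta(W)\le CL(G)+o(\sqrt n),\qquad L(G)\le C\Lambda(G)+o(\sqrt n).
\end{equation}
If $d\to\infty$, then uniformly over $G\in\cK$ with $L(G)\le n^{3/4}$,
\begin{equation}\label{eq:fine}
\Delta(W)\le\Lambda(G)+o_P(1)\,(L(G)+\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
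Write $\phi_i=f_G(y_i)$ and $L=L(G)$. Let $\ell_i$ be the diagonal entries of the orthogonal projection onto $\cS$. They are deterministic, their sum is $\dim\cS$, and $d|\phi_i|^2\le\ell_iL$ for every $G$. By Theorem~\ref{thm:embed}(c) and Markov's inequality,
\begin{equation}\label{eq:leverage}
d\sum_i\chi_i|\phi_i|^2\le L\sum_i\chi_i\ell_i=O_P(\eta)L\qquad\text{uniformly in }G.
\end{equation}

\emph{The second bound in Eq.~\eqref{eq:crude}.} Since $\Omega_i(G)\succeq C^{-1}I_N$, it suffices to show that the vertices outside $I$ contribute at most $L/2+o(\sqrt n)$ to $L$. If $d>n^{1/8}$, this follows from Eq.~\eqref{eq:leverage}. Otherwise, the $O(n^{1/4})$ vertices with $\ell_i>n^{-1/4}$ contribute $O(n^{3/8})$. The sum of the remaining $\ell_i$ over $i\notin I$ has mean at most $2\eta\dim\cS\le1/4$ and variance $O(n^{-1/4})$. It is therefore at most $1/2$ with high probability.

\emph{A nearby member of the model.} For each $i\le n$, apply Lemma~\ref{lem:geometry}(a) at $y_i$ with $S=\cI_i^{-1}$. This gives a zero $\bar y_i$ of $f_G$ with
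\[
h_i:=y_i-\bar y_i=\Psi_i\phi_i+O(|\phi_i|^2).
\]
Because $G\in\cK$, some $J\in\cJ$ has $\|G^\top JG-J_*\|\le2\eps$. The matrix $W'_{ij}=(G\bar y_i)^\top J(G\bar y_j)$ belongs to $\cM$, and
\[
W_{ij}-W'_{ij}=h_i^\top u_j^*+h_j^\top u_i^*+O(|h_i||h_j|+\eps).
\]
In $\|\cdot\|_W$, the remainder has squared norm $O(L^2/(nd)+n^{1/3})$. The leading part has squared norm $D_1+D_2=O(L)$, where
\[
D_1=d\sum_ih_i^\top\cI_ih_i,\qquad D_2=\rho\sum_{i,j}(h_i^\top u_j^*)(h_j^\top u_i^*)/\sigma_{ij}.
\]
Since $L=O(nd)$, this proves the first bound in Eq.~\eqref{eq:crude}. Now let $d\to\infty$ and $L\le n^{3/4}$. Then $\Delta(W)\le D_1+D_2+o(L+\sqrt n)$.

\emph{The term $D_1$.} The inequality $x\varphi(x)\le1$ gives $\Psi_i^\top\cI_i\Psi_i\preceq\Omega(\partial f_G(y_i),\cI_i^{-1})$. For $i\in I$, the right side is $\Omega_i(G)+O(\chi_i)$. Also $C|\phi_i|^3\le\eta^{-1}|\phi_i|^4+C^2\eta|\phi_i|^2$. Therefore
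\[
h_i^\top\cI_ih_i\le g_{i,G}(y_i)+C\chi_i|\phi_i|^2.
\]
For $i\notin I$ the last term alone is an upper bound. Eq.~\eqref{eq:leverage} now gives $D_1\le\Lambda(G)+o_P(1)L$.

\emph{The term $D_2$.} Replacing each $h_i$ by $\Psi_i\phi_i$ changes $D_2$ by at most
\[
C\rho\sum_i|\phi_i|^2\sum_j|\phi_j|\le CL\sqrt{L/(nd)}=o(L).
\]
What remains is $\rho\sum_{i,j}\phi_i^\top B_{ij}\phi_j$, with $B_{ij}=\Psi_i^\top u_j^*u_i^{*\top}\Psi_j/\sigma_{ij}$. These matrices are bounded, and $\|B_{ij}-B_{kl}\|\le C(|y_i-y_k|+|y_j-y_l|)$.

In each cell choose a vertex that minimizes $\chi$, and let $i'$ denote the vertex chosen in the cell of $i$. Then $|y_i-y_{i'}|\le C(\chi_i+1/\log n)$. Delete the terms with an index outside $I$, and replace $B_{ij}$ by $B_{i'j'}$ in the others. By Cauchy--Schwarz and Eq.~\eqref{eq:leverage}, the error is at most
\[
C\rho\sum_i(\chi_i+1/\log n)|\phi_i|\sum_j|\phi_j|=o_P(1)L.
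\]
The $o_i$ are bounded, so there are $O(\log^rn)$ nonempty cells. By Eq.~\eqref{eq:cells} and the definition of $\cK$, each has $|\sum_{i\in Q}\phi_i|\le2n\eps$. The remaining sum is thus $O(\rho n^2\eps^2\log^{2r}n)=o(\sqrt n)$, which proves Eq.~\eqref{eq:fine}.
\end{proof}

Let $\GG_1$ be the set of grid points $G\in\GG$ with $L(G)\le n^{3/4}$. This set is $\cF$-measurable.

\begin{lemma}\label{lem:clt}
Let $d\to\infty$ and condition on $\cF$. For any $\cF$-measurable $G\in\GG_1$, the variable $Z(G)/\sqrt{2cn}$ converges in distribution to $N(0,1)$. If $W$ is $\tau$-rigid, then $\max_{G,G'\in\GG_1}|Z(G)-Z(G')|=o_P(\sqrt n)$.
\end{lemma}

\begin{proof}
Distinct two-edge stars are uncorrelated, so
\[
\mathrm{Var}\,Z(G)=2\sum_{i\in I}\tr\{(M_i(G)\Sigma_i)^2\}+O(1).
\]
For all but $o(n)$ vertices, both $\chi_i$ and $|f_G(y_i)|$ are $o(1)$. At these vertices, Theorem~\ref{thm:embed}(c) and Lemma~\ref{lem:geometry}(b) show that $\Sigma_i=\cI_i^{-1}+o(1)$ and that $\cI_i^{-1/2}M_i(G)\cI_i^{-1/2}$ is within $o(1)$ of a projection of rank $c$. Hence the variance is $(1+o(1))2cn$.

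Replace the $\xi_{ij}$ one at a time by Gaussian variables with the same variances. The form $Z(G)$ is affine in each variable. The coefficient of that variable is a sum of at most $2n$ independent centered variables with weights $O(1/d)$. Its fourth moment is $O(d^{-2})$, so its third absolute moment is $O(d^{-3/2})$. The variable itself has third absolute moment $O(\rho)$. For a function $\psi$ with bounded third derivative, the total change in $\E\psi(Z(G)/\sqrt n)$ is therefore
\[
O(n^2\rho\,d^{-3/2}n^{-3/2})=O((nd)^{-1/2}).
\]
The result is a quadratic form in standard Gaussians. Its matrix has zero diagonal, entries $O(1/n)$, and at most $2n$ nonzero entries per row. Its eigenvalues are bounded and its variance diverges, so Lyapunov's theorem gives the first claim.

Now let $W$ be $\tau$-rigid and $G\in\GG_1$. The polynomials $v\mapsto f_a(GHv)$ form a uniformly well-conditioned basis of an $N$-dimensional subspace of $\cP$, on which $n^{-1}\sum_ip(v_i)^2=o(1)\|p\|^2$. By rigidity, this subspace is within $o(1)$ of the span of the $N$ lowest eigenvectors of that quadratic form. For $G,G'\in\GG_1$, there is thus a bounded matrix $B$ with $\|f_{G'}-Bf_G\|=o(1)$.

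It follows that $\partial f_{G'}(y_i)=B\,\partial f_G(y_i)+o(1)$ for all $i$. The two rank $c$ projections supplied by Lemma~\ref{lem:geometry}(b) then agree up to $o(1)$ at all but $o(n)$ vertices. Hence $\sum_i\|M_i(G)-M_i(G')\|^2=o(n)$, and $\mathrm{Var}\{Z(G)-Z(G')\}=o(n)$.

For fixed $\delta>0$, apply this bound to a $\delta$-net of $\GG_1$, which can be chosen of bounded size. With the Lipschitz bound of Lemma~\ref{lem:expansion}, the maximum in the statement is at most $o_P(\sqrt n)+\delta\,O_P(\sqrt n)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $W\in\cH(\kappa)$, and let $G_*$ be a grid point nearest to $G_0H^{-1}$. By Eq.~\eqref{eq:G0},
\[
G_*\in\GG,\qquad G_*^\top JG_*=J_*+O(n^{-2}),\qquad f_{G_*}(y_i)=O(n^{-2}).
\]
Theorem~\ref{thm:embed}(a) and Eq.~\eqref{eq:cells} show that $G_*\in\cK$ with high probability. Both $L(G_*)$ and $\Lambda(G_*)$ are $o(1)$, so Lemma~\ref{lem:expansion} gives
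\begin{equation}\label{eq:null}
T\le Z(G_*)/\sqrt{2cn}+O_P(d^{-7/16})+o_P(1).
\end{equation}
This proves (a).

For any $W\in\cG(\kappa)$, Lemma~\ref{lem:expansion} and Eq.~\eqref{eq:crude} give, uniformly over $G\in\cK$,
\begin{equation}\label{eq:alt}
\hat L(G)\ge C^{-1}L(G)-O_P(\sqrt n).
\end{equation}
Part (b) follows from the first bound in Eq.~\eqref{eq:crude}, and the claim for $t_n\to\infty$ follows from (a) and (b).

Suppose that $t_n\to0$. For each fixed $t>0$, the matrix $W_\omega$ of Theorem~\ref{thm:lower} lies in the alternative with high probability. The total variation distance between the resulting mixture and the null law is at most $(\E_W\cL^2-1)^{1/2}\le(e^{t^2}-1)^{1/2}+o(1)$. Let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The first claim in (a) follows from Eq.~\eqref{eq:null} and Lemma~\ref{lem:clt}. The second follows from the first and from (b) with $t=0$.

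For (b), Eq.~\eqref{eq:alt} shows that the minimum of $\hat L/\sqrt n$ over $\cK\setminus\GG_1$ tends to infinity in probability. This settles the case in which $\GG_1$ is empty. Otherwise fix an $\cF$-measurable $G_1\in\GG_1$. Lemmas~\ref{lem:expansion}, \ref{lem:misfit} and~\ref{lem:clt} give, uniformly over $G\in\cK\cap\GG_1$,
\begin{align*}
\hat L(G)&\ge(1-o_P(1))\Lambda(G)+Z(G_1)-o_P(\sqrt n)\\
&\ge t\sqrt{2cn}+Z(G_1)-o_P(\sqrt n).
\end{align*}
Since $Z(G_1)/\sqrt{2cn}$ is asymptotically standard normal, (b) follows.

For (c), we identify the likelihood ratio from its second moment, in the spirit of \citet{janson}. Let $W$ be the given null sequence, and apply Theorem~\ref{thm:lower} with some $u>t$ in place of $t$. Let $\zeta\sim N(0,1)$ and $\psi_b(x)=\min\{e^{ux-u^2/2},b\}$. This function is bounded, continuous and nondecreasing. Apply (a) under $W$, and apply (b) under $W_\omega$ with every separation smaller than $u$. We obtain
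\[
\limsup\E_W\{\cL-\psi_b(T)\}^2\le e^{u^2}-2\E\psi_b(\zeta+u)+\E\psi_b(\zeta)^2.
\]
As $b\to\infty$, both expectations on the right tend to $e^{u^2}$, so the right side tends to zero.

Let $\phi$ be a test with $\E_W\phi\le\alpha+o(1)$, and let $k=e^{uq_\alpha-u^2/2}$. Its average power against $W_\omega$ is
\[
\E_W\cL\phi\le k\,\E_W\phi+\E_W\{\psi_b(T)-k\}_++\E_W|\cL-\psi_b(T)|.
\]
Use (a) for the middle term, and let $n\to\infty$ and then $b\to\infty$. The limit superior of the average power is at most
\[
k\alpha+\E(e^{u\zeta-u^2/2}-k)_+=\Phi(u-q_\alpha).
\]
Since $W_\omega\in\mathcal{A}_t$ with high probability, the same bound holds for the minimum power over $\mathcal{A}_t$. Letting $u\downarrow t$ completes the proof.
\end{proof}

\end{document}
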